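# The Cost of Jittering in Discrete Choice Dynamic Models with an Integrated Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete choice models are often checked by adding continuous noise to the responses and testing whether the resulting probability integral transforms are iid uniform. We determine how much power any check of this kind can have when the regressor is a random walk. Without the noise, misspecification is detectable at the rate $T^{-1/4}$. With the noise, the detection boundary is an explicit multiple of $(\log T)^{-1/2}$, so the required sample size is exponential rather than polynomial. Below the boundary we obtain the exact asymptotic power envelope over all tests. Above it, one new statistic is consistent without knowledge of the alternative, whereas the usual empirical processes stay bounded even under fixed alternatives. The results allow for lagged responses and estimated parameters, and under the null the estimation effect vanishes in total variation. For a Gaussian regressor integrated of order greater than one, no test based on the transforms is consistent against small fixed alternatives.

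## 1 Introduction

Discrete choice models with integrated regressors are used, for instance, to describe the interest rate decisions of central banks (Hu and Phillips, 2004). Their estimation theory goes back to Park and Phillips (2000). A simple dynamic example is
$$P(Y_t=1\mid\Omega_t)=F(\pi_0+\delta Y_{t-1}+\beta X_t),\qquad X_t=X_{t-1}+e_t .$$
In a sample of size $T$, the regressor spends about $\sqrt T$ periods in the region where the choice is uncertain. In the other periods the response is almost deterministic.

Kheifets and Velasco (2012) check dynamic choice models through the randomized probability integral transform (PIT); see also Dunn and Smyth (1996). The responses are *jittered* by continuous noise and then transformed by their conditional distribution. A correct model gives iid uniform residuals, whether or not the data are stationary. Kheifets and Velasco concentrate on stationary data and suggest extending the approach to the setting of Park and Phillips. They also ask how much power the noise costs, and assess this by simulation. Kheifets and Velasco (2017) introduce a transform without noise and compare particular statistics under $T^{-1/2}$ alternatives. Such comparisons do not show whether a better statistic could recover what the noise hides.

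We answer that question for a random walk regressor with increment variance $\sigma^2$. To a misspecification of size $a_T$ we attach an explicit function $G$ and the number
$$\lambda=\lim_{T\to\infty}\frac{a_T^2\,\|G\|^2\log T}{2\pi\sigma^2}.\tag{1}$$
If $\lambda<1$ and the walk starts with the sample, the largest asymptotic power of a level $\alpha$ test based on the residuals is
$$\Phi\Big(\sqrt{-\log(1-\lambda)}-z_{1-\alpha}\Big).$$
If the walk starts long enough before the sample, it is just $\alpha$. If $\lambda>1$, a single test has power tending to one. By contrast, when $G\ne0$ the same transform without noise detects the alternative as soon as $a_TT^{1/4}\to\infty$. The reason is that jittering turns each uninformative period into pure noise, which conceals the dates of the informative ones.

The closest earlier work is in probability. Harris and Keane (1997) and Levin, Pemantle and Peres (2001) study the detection of a biased coin tossed at hidden renewal times, and identify the role of square summability of the renewal probabilities. Our likelihood ratio resembles the partition function of a marginally relevant pinning model, whose lognormal limit and phase transition were found by Caravenna, Sun and Zygouras (2017). The form of our limiting variance appears there. We borrow a factorization over time scales from Cosco and Donadini (2024). Our statistic adapts the multilinear forms used in change of measure arguments by Giacomin, Lacoin and Toninelli (2011) and Berger and Lacoin (2018).

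These results do not cover residuals. Here the signal is a signed function of a continuous hidden state, and its cancellations determine the constant in (1). The hidden lags of $Y_t$ are driven by the residuals themselves, so the likelihood ratio is not a multilinear form in independent disorder variables. Moreover, every residual depends on the whole sample through the estimator. We handle the first two problems with a supermartingale and the third by comparing two independent samples.

The paper makes four contributions: 1) the exact power envelope of all residual tests; 2) a test that adapts to the alternative and attains the detection boundary; 3) a proof that estimation has no asymptotic effect on any residual test under the null or below the boundary; and 4) a proof that the loss is due to the noise, and becomes outright inconsistency beyond a unit root.

Section 2 defines the statistics, Section 3 states their properties, Section 4 gives examples and Section 5 concludes. Proofs are in the Appendix.

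## 2 Test statistics

We observe $(Y_t,X_t)$, $t=1,\dots,T$, with $Y_t\in\{0,\dots,J\}$ and $X_t\in\mathbb R$. Put $\Omega_t=(X_t,Y_{t-1},\dots,Y_{t-q})$, with fixed initial lags, and write $\omega=(x,y)$ for its values. The model has probabilities $p_j(\omega,\theta)>0$ and cdf $F(j\mid\omega,\theta)$, where $\theta\in\mathbb R^d$. The regressor is strictly exogenous: conditional probabilities of $Y_t$ are taken given past responses and the whole path of $X$. The hypothesis is

$H_0$: the conditional probabilities of $Y_t$ are $p_j(\Omega_t,\theta_0)$ for some $\theta_0$.

The *cells* $I_j(\omega,\theta)=\big(F(j-1\mid\omega,\theta),F(j\mid\omega,\theta)\big]$ partition $(0,1]$. Let $I_t(\theta)=I_{Y_t}(\Omega_t,\theta)$ be the observed cell. With iid uniform $Z_t$ independent of the data, the randomized PIT is the uniform point of that cell,
$$U_t(\theta)=(1-Z_t)F(Y_t-1\mid\Omega_t,\theta)+Z_tF(Y_t\mid\Omega_t,\theta).$$
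Any other continuous noise on $[0,1]$ gives the same transform (Kheifets and Velasco, 2012, Proposition 1). For an estimator $\hat\theta$, set $\hat U_t=U_t(\hat\theta)$.

A *residual test* is any test, possibly randomized, that uses the data only through $\hat U=(\hat U_1,\dots,\hat U_T)$. Its design may depend on the model and on the alternative. Examples are tests based on
$$\hat V_{pT}(r)=T^{-1/2}\sum_{t=p+1}^T\Big[\prod_{j=1}^p1\{\hat U_{t-j}\le r_j\}-r_1\cdots r_p\Big].$$

Our statistic combines residuals at widely separated dates. A *feature* is a polynomial $\phi(u_0,\dots,u_{-p})$ with $\int_0^1\phi\,du_0=0$ and $\|\phi\|=1$. Norms and inner products of functions of $u$ refer to iid uniform arguments. Put $\xi_t(\theta)=\phi(U_t(\theta),\dots,U_{t-p}(\theta))$. For large $T$ define
$$L=\lceil\log^2T\rceil,\quad k=\lceil(\log\log T)^2\rceil,\quad N=\lfloor Te^{-\sqrt{\log T}}\rfloor,\quad D=\sum_{L^2<n\le N}\frac1n\sim\log T .$$
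A *chain* is a set $A=\{t_0<\dots<t_k\}$ with $L^2<t_0\le T-kN$ and all gaps in $(L^2,N]$. Its weight is $c_A=\prod_{i=1}^k(t_i-t_{i-1})^{-1/2}$. Let
$$S_T(\phi,\theta)=(TD^k)^{-1/2}\sum_Ac_A\prod_{t\in A}\xi_t(\theta),$$
which can be computed by $k$ convolutions.

Fix a sequence $\phi_1,\phi_2,\dots$ that is dense in the set of features and contains the nonconstant normalized Legendre polynomials in $u_0$. Order it so that $\phi_i$ has at most $i$ lags. The test rejects when
$$CH_T=\sum_{i\le\log T}2^{-i}S_T(\phi_i,\hat\theta)^2>1/\alpha .$$

For comparison we also use a statistic without noise. Let $\bar\xi_t(\theta)$ be the average of $\phi$ over $I_t(\theta)\times\dots\times I_{t-p}(\theta)$, and set
$$\bar S_T(\phi)=T^{-1/4}\sum_{t>p}\bar\xi_t(\hat\theta).$$
This is a functional of the nonrandomized transform of Kheifets and Velasco (2017). It is not a residual test.

## 3 Asymptotic properties of specification tests

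We consider the alternatives

$H_{1T}$: the conditional probabilities of $Y_t$ are $P_T(j\mid\Omega_t)=p_j(\Omega_t,\theta_T)\{1+a_Ts_T(j,\Omega_t)\}$.

Here $0\le a_T\le1$, $\theta_T\to\theta_0$, $\sum_jp_j(\omega,\theta_T)s_T(j,\omega)=0$, and $s_T\to s$ pointwise. The null is the case $a_T=0$, $\theta_T=\theta_0$. Mixtures $(1-a_T)F+a_TH$, as in Kheifets and Velasco (2012), have this form. The sequence $\theta_T$ allows the pseudo-true value to move with the alternative.

**Assumption 1.** $X_t=\sum_{i=1-m}^te_i$, where the $e_i$ are iid with mean zero, variance $\sigma^2$ and a bounded density. The presample length $m=m_T\ge0$ satisfies $m=o(T)$ and $\log(m+1)/\log T\to\gamma\in[0,1]$.

**Assumption 2.** There are a closed ball $\Theta_0$ centered at $\theta_0$ and containing every $\theta_T$, and functions $v(x)\ge0$ and $R(x)\ge1$ such that $w=R\sqrt v$ is bounded and integrable. For all $\theta\in\Theta_0$, $\omega=(x,y)$, $j$ and $T$:

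- (2.1) $1-p_{j^*(x)}(\omega,\theta)\le v(x)$ for some category $j^*(x)$. The partial derivatives of $F(j\mid\omega,\theta)$ in $\theta$ of orders $1,\dots,d+1$ are continuous in $\theta$ and bounded by $v(x)$.
- (2.2) $|s_T(j,\omega)|\le R(x)$ and $P_T(j\mid\omega)\le R(x)p_j(\omega,\theta)$.
- (2.3) For some $j_0(x)\in\{0,J\}$, both $p_{j_0(x)}(\omega,\theta)$ and $P_T(j_0(x)\mid\omega)$ are at least a fixed $\varepsilon>0$.

**Assumption 3.** $\hat\theta$ is a function of the data, and $\hat\theta-\theta_T=O_p(T^{-\nu})$ for some $\nu>0$.

Assumption 2 says that the choice becomes nearly deterministic for large $|x|$, and that the alternative does not have much heavier tails than the model. Section 4 gives examples. Assumption 3 asks for no expansion of the estimator. It holds trivially for known parameters. Park and Phillips (2000) obtain the rate $T^{1/4}$ for maximum likelihood in correctly specified static binary models.

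We now define $G$. Put $g(\omega,u)=s(j,\omega)$ for $u\in I_j(\omega,\theta_0)$. Given $x$, form the backward walk $x_{-i}=x-e_1-\dots-e_i$. Given $u_0,u_{-1},\dots$, run the null model along this walk from time $-\ell$, starting with zero lags and choosing at time $-i$ the cell that contains $u_{-i}$. Let $\omega^\ell$ be the resulting value of $\Omega_0$, and set
$$G^\ell(u_0,\dots,u_{-\ell})=\int_{\mathbb R}E_e\,g(\omega^\ell,u_0)\,dx,\qquad G=\lim_{\ell\to\infty}G^\ell .$$
The limit exists in $L^2$, as shown in the Appendix. If $q=0$, then $G(u)=\int g(x,u)\,dx$.

Let $\Lambda_T$ be the density of $U=(U_1(\theta_T),\dots,U_T(\theta_T))$ under $H_{1T}$, and let $\lambda$ be as in (1).

**Theorem 1.** *Suppose Assumptions 1–3 hold under $H_0$ and $H_{1T}$, $a_T^2\log T$ has a finite limit, and $\lambda<1$. Put*
$$\tau^2=\log\frac{1-\lambda\gamma}{1-\lambda}.$$

*a) The total variation distance between the laws of $\hat U$ and $U$ tends to zero. In particular, under $H_0$ the distance between $\hat U$ and an iid uniform sample tends to zero.*

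*b) Under the iid uniform law, $\log\Lambda_T\to_dN(-\tau^2/2,\tau^2)$.*

*c) Every sequence of residual tests of asymptotic level $\alpha$ has limiting power at most $\Phi(\tau-z_{1-\alpha})$ against $H_{1T}$. Some sequence attains this bound.*

By part a), critical values computed for iid uniform data are asymptotically valid for every residual statistic, without a bootstrap. The next result shows that $\lambda=1$ is the exact boundary, and that ignorance of the alternative does not move it.

**Theorem 2.** *Suppose Assumptions 1–3 hold.*

*a) Under $H_0$, $\limsup P(CH_T>1/\alpha)\le\alpha$.*

*b) Under $H_{1T}$ with $a_T\to0$ and $\lambda\in(1,\infty]$, $CH_T\to_p\infty$. The same holds for constant $a_T>0$ if $q=0$ and $G\ne0$.*

If $\gamma=1$, as when $m=\lfloor T/\log T\rfloor$, the best attainable power jumps from $\alpha$ to one as $\lambda$ crosses one. The usual processes are far from this boundary.

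**Proposition 3.** *Under Assumptions 1–3, $\sup_r|\hat V_{pT}(r)|=O_p(1)$ for every fixed $p$ and every sequence $a_T$, including fixed alternatives.*

The logarithmic rate is caused by the noise.

**Proposition 4.** *Suppose Assumptions 1–3 hold with $\nu=1/4$.*

*a) Under $H_0$, $\bar S_T(\phi)=O_p(1)$. Under $H_{1T}$ with $a_T\to0$, $a_TT^{1/4}\to\infty$ and $\langle G,\phi\rangle\ne0$, we have $|\bar S_T(\phi)|\to_p\infty$.*

*b) If $a_TT^{1/4}\to0$, the total variation distance between the law of the full data and the null law with parameter $\theta_T$ tends to zero.*

Beyond the unit root, consistency itself is lost.

**Proposition 5.** *Replace Assumption 1 by the condition that, for $0\le s<t$, the density of $X_t$ given $(X_i)_{i\le s}$ is bounded by $C(t-s)^{-h}$, where $h>1/2$. Let Assumptions 2 and 3 hold under $H_0$ and under $H_{1T}$ with constant $a_T=a$. Then every sequence of residual tests of asymptotic level $\alpha$ has limiting power at most $\alpha+C'a$, where $C'$ depends only on $C$, $h$ and $w$.*

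A Gaussian fractionally integrated process of order $h+1/2$, started at zero, satisfies this condition, since its $n$-step forecast variance is of order $n^{2h}$. For $h<1$ the expected number of informative periods still diverges, at the rate $T^{1-h}$.

## 4 Examples

Consider ordered logit or probit models whose index is linear in $X_t$ and in lagged responses, with a nonzero coefficient on $X_t$. For logit, Assumption 2 holds with $v(x)=Ce^{-c|x|}$ and $R(x)=Ce^{\eta|x|}$. For probit it holds with $v(x)=Ce^{-cx^2}$ and $R(x)=Ce^{\eta x^2}$. In both cases $\eta<c/2$ when $\Theta_0$ is small. This covers mixtures with models that have other thresholds or additional lags of $Y_t$. It does not cover a logit alternative to a probit null.

In the static binary case $G$ has a closed form. Let the link $F$ be continuous and strictly increasing, and let
$$P_T(1\mid x)=F(x)+a_TF(x)\{1-F(x)\}b(x).$$
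With $z=F^{-1}(1-u)$,
$$G(u)=\int_z^\infty(1-F)b\,dx-\int_{-\infty}^zFb\,dx .$$
The derivative of this expression in $z$ is $-b(z)$, and $G$ has mean zero. Hence
$$\|G\|^2=\operatorname{Var}B(\epsilon),\qquad B'=b,\quad\epsilon\sim F .$$
In particular, $G\ne0$ unless $b=0$ almost everywhere.

Take the logit model $F(\theta x)$ with $\theta_0=1$, and let $b=1$. To first order this is an omitted intercept of size $a_T$, and it is orthogonal to the score for $\theta$. Then $\|G\|^2=\pi^2/3$, and the boundary is $\log T=6\sigma^2/(\pi a_T^2)$. For $\sigma=1$ and $a_T=1/4$ this gives $T\approx2\times10^{13}$. In the raw data, the expected noncentrality is about $a_T^2\sqrt{2T/\pi}$, which reaches 9 at $T\approx3\times10^4$. These figures evaluate asymptotic formulas and are not finite sample guarantees.

## 5 Conclusion

With a random walk regressor, a misspecification of size $a$ with $G\neq0$ needs a sample of order $a^{-4}$ to be detected without jittering. From the randomized PIT alone, consistent detection needs $\log T$ of about $2\pi\sigma^2/(a^2\|G\|^2)$. The statistic $CH_T$ shows that this boundary is attained, but its tuning is asymptotic. In applications with persistent regressors, the results argue for integrating out the noise or keeping the regressor in the test statistic. We have not treated the case $\lambda=1$, serially dependent increments in Theorems 1 and 2, or feedback from responses to the regressor.

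## Appendix

Write $a=a_T$, $c=(2\pi\sigma^2)^{-1/2}$, $U_t=U_t(\theta_T)$ and $\xi_t=\xi_t(\theta_T)$. Expectation under iid uniform residuals is $E_0$. Constants $C$ do not depend on $T$ but may depend on a fixed feature.

### Preliminaries

Define $g_T$ like $g$, using $s_T$ and $\theta_T$. Given $X$ and the past, $U_t$ has density $1+ag_T(\Omega_t,\cdot)$, and $Y_t$ is the index of the cell at $\theta_T$ that contains $U_t$. Assumption 2 gives
$$v\le Rv\le Cw,\qquad p_j(1-p_j)\le v,\qquad\|g_T(\omega,\cdot)\|^2\le2w(x)^2.\tag{2}$$
The last bound is immediate if $v\ge1/2$. Otherwise, the categories $j\ne j^*$ contribute at most $R^2v$, while $|p_{j^*}s_T(j^*,\omega)|\le Rv$ and $p_{j^*}>1/2$. By dominated convergence,
$$\int\max_y\|g_T(x,y,\cdot)-g(x,y,\cdot)\|\,dx\to0.\tag{3}$$

*Coalescence.* By (2.3), at each date there is an interval of length $\varepsilon$ on which the selected cell does not depend on the lags. Two recursions driven by the same regressor and the same iid uniforms merge after $q$ consecutive hits of these intervals. So, given the regressor, they fail to merge in $\ell$ steps with probability at most $C\rho^\ell$, for some $\rho<1$. This also holds for the cells of $P_T$. Minkowski's inequality and (2) give $\|G^\ell-G^{\ell'}\|\le C\rho^{\ell/2}$ for $\ell'>\ell$. Thus $G$ exists, and $\int G\,du_0=0$.

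*Replacement.* Let $a\to0$. Suppose that, given the regressor, some variables have conditional densities within $Ca$ of 1 in $L^1$, and that they generate $\Omega_t$ through the cells at $\theta_T$. Fix $\ell$. On the dates $t-\ell,\dots,t-1$, couple these variables with iid uniforms, change $\theta_T$ to $\theta_0$, and restart the lags at zero. Given the regressor and the earlier history, the variables are unchanged and $\Omega_t=\omega^\ell$, except with probability
$$C\ell(a+\|\theta_T-\theta_0\|)+C\rho^\ell=C\rho^\ell+o(1).\tag{4}$$
The same applies to two recursions, with different regressors, that are driven by the same variables.

We use two classical facts about the walk in Assumption 1.

- The density of $e_1+\dots+e_n$ is $cn^{-1/2}\{e^{-x^2/(2\sigma^2n)}+o(1)\}$, uniformly in $x$ (Petrov, 1975, Chapter VII). It is therefore at most $Cn^{-1/2}$ for all $n\geq1$. We call this the *density bound*.
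- The number of visits to $[0,1]$ in the first $n$ steps, divided by $\sqrt n$, converges in law to $|N(0,1)|/\sigma$ (Darling and Kac, 1957).

**Lemma A.** *Let $\mathbf X$ consist of $r\in\{1,2\}$ independent copies of $X$. Let $f_t=f(\mathbf X_{t-\ell},\dots,\mathbf X_t)$ satisfy $|f_t|\le W(\mathbf X_t)$ for a fixed integrable $W$. Put $\bar f=\int Ef(x_{-\ell},\dots,x_0)\,dx$, using the backward walk from $x\in\mathbb R^r$. As $n=t-s\to\infty$ with $\ell/n\to0$,*
$$E[f_t\mid\mathbf X_{\le s}]=c^rn^{-r/2}\Big\{\bar f\,e^{-|\mathbf X_s|^2/(2\sigma^2n)}+o(1)\Big\},$$
*uniformly in $f$, $s\ge-m$ and $\mathbf X_s$.*

**Proof.** Condition also on the last $\ell$ increments, whose sum is $\Sigma$. By the local limit theorem, the density of $\mathbf X_t$ at $x$, divided by $c^rn^{-r/2}$, differs from the displayed exponential by at most $o(1)+C\min\{1,(|x|+|\Sigma|)/\sqrt n\}$. Multiply by $W(x)$, integrate, and use $E|\Sigma|\le C\sqrt\ell$. $\square$

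### Two independent samples

Take a second, primed, independent copy of the data. Let $\mathcal F_t$ be the joint history, $\mathbf X_t=(X_t,X_t')$ and $W_t=w(X_t)w(X_t')$. Define
$$r_t(\theta,\theta')=\frac{|I_t(\theta)\cap I_t'(\theta')|}{|I_t(\theta)|\,|I_t'(\theta')|},\qquad r_t=r_t(\theta_T,\theta_T).$$
Given the data, $U$ is uniform on $\prod_tI_t(\theta_T)$. Hence $E_0\Lambda_T^2=E\prod_{t\le T}r_t$.

**Lemma B.** *Under the conditions of Theorem 1, $\limsup E_0\Lambda_T^2\le e^{\tau^2}$. Moreover, for large $T$, uniformly in $0\le s\le T$ and in the state at time $s$,*
$$E\Big[\prod_{s<t\le T}r_t\Bigm|\mathcal F_s\Big]\le C,\qquad\sum_{s<t\le T}E\Big[W_t\prod_{s<i<t}r_i\Bigm|\mathcal F_s\Big]\le C\log T.\tag{5}$$

**Proof.** Continue both samples to time $2T$. We have $E[r_t\mid\mathcal F_{t-1},\mathbf X]=1+\kappa_t$, where
$$\kappa_t=a^2\langle g_T(\Omega_t,\cdot),g_T(\Omega_t',\cdot)\rangle,\qquad|\kappa_t|\le2a^2W_t\le C_0W_t/\log T .$$
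Let $\tilde E$ refer to the Markov chain whose transitions are reweighted by $r_t/(1+\kappa_t)$. The law of $\mathbf X$ is unchanged. The responses $Y_t$ and $Y_t'$ are now the cells at $\theta_T$ of one common variable, with density
$$\{1+ag_T(\Omega_t,\cdot)\}\{1+ag_T(\Omega_t',\cdot)\}/(1+\kappa_t).$$
This density is within $Ca$ of 1 in $L^1$.

Apply the replacement (4), and use (3) with the density bound to change $g_T$ to $g$. The conditional mean of the inner product in $\kappa_t$ becomes $f_t=E_u[g(\omega^\ell,u_0)g(\omega'^\ell,u_0)]$, for which $\bar f=\|G^\ell\|^2$. Given $\mathcal F_s$, with $n=t-s>\ell$, the mean error is at most $n^{-1}\{C\rho^\ell+o(1)\}$.

For $\eta>0$ and $K<\infty$ define
$$\kappa_t'=\frac{W_t\,(\eta+C_01\{|\mathbf X_t|>K\})}{\log T},\qquad\lambda'=\lambda+c^2\!\iint w(x)w(x')\big(\eta+C_01\{|(x,x')|>K\}\big)dx\,dx' .$$
Choose $\eta$ and $K$ so that $\lambda'<1$. Apply Lemma A and then let $\ell\to\infty$. As $n,T\to\infty$, uniformly in the state,
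$$\tilde E[\kappa_t+\kappa_t'\mid\mathcal F_s]=\frac{\lambda'e^{-|\mathbf X_s|^2/(2\sigma^2n)}+o(1)}{n\log T}.\tag{6}$$
Any bounded number of dates contributes only $O(1/\log T)$. Set
$$H_s=1-\lambda'+\sum_{t=s+1}^{2T}\tilde E[\kappa_t+\kappa_t'\mid\mathcal F_s].$$
By (6), uniformly in $0\le s\le T$,
$$1-\lambda'-o(1)\le H_s\le1+o(1),\qquad H_s=1+o(1)\ \text{ on }\{|\mathbf X_s|\le K\}.$$
The same calculation from time $-m$ gives $\tilde EH_0\to1-\lambda'\gamma$, because $\sum_{t=1}^{2T}(t+m)^{-1}=(1-\gamma+o(1))\log T$.

Considering $|\mathbf X_t|\le K$ and $|\mathbf X_t|>K$ separately, we obtain $\kappa_t(H_t-1)\le\kappa_t'-\eta W_t/(2\log T)$ for $t\le T$ and large $T$. Therefore
$$\tilde E[(1+\kappa_t)H_t\mid\mathcal F_{t-1}]=H_{t-1}+\tilde E[\kappa_t(H_t-1)-\kappa_t'\mid\mathcal F_{t-1}]\le H_{t-1}-\frac{\eta\,\tilde E[W_t\mid\mathcal F_{t-1}]}{2\log T}.$$
With $\Pi_{s,t}=\prod_{s<i\le t}(1+\kappa_i)$, iteration gives
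$$\tilde E\Big[\Pi_{s,T}H_T+\frac\eta{2\log T}\sum_{s<t\le T}\Pi_{s,t-1}W_t\Bigm|\mathcal F_s\Big]\le H_s .$$
Undoing the reweighting proves (5), and shows that $\limsup E\prod_t r_t\le(1-\lambda'\gamma)/(1-\lambda')$. Finally let $\lambda'\downarrow\lambda$. $\square$

**Proof of Theorem 1 a).** Let $\delta=T^{-\nu/2}$. Replace $\hat\theta$ by $\theta_T$ when $\|\hat\theta-\theta_T\|>\delta$, which changes the law of $\hat U$ by $o(1)$. Let $r_t^*$ be the supremum of $|r_t(\theta,\theta')-r_t|$ over $\theta,\theta'$ within $\delta$ of $\theta_T$.

Put $\chi_j(\theta)=1_{I_j(\omega,\theta)}/p_j(\omega,\theta)-1$, so that $r_t(\theta,\theta')=1+\langle\chi_{Y_t}(\theta),\chi'_{Y_t'}(\theta')\rangle$. Omitting $\omega$,
$$\|\chi_j(\theta)\|^2=\frac{1-p_j(\theta)}{p_j(\theta)},\qquad\|\chi_j(\theta)-\chi_j(\theta_T)\|^2=\frac{|I_j(\theta)\triangle I_j(\theta_T)|}{p_j(\theta)p_j(\theta_T)}\le\frac{C\delta v}{p_j(\theta)p_j(\theta_T)} .$$
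By (2.2), these two norms, multiplied by $P_T(j\mid\omega)$, are at most $w$ and $C\sqrt\delta\,w$, uniformly in $\theta$. The Cauchy–Schwarz inequality then yields
$$E[r_t^*\mid\mathcal F_{t-1},\mathbf X]\le C\sqrt\delta\,W_t.\tag{7}$$

Let $\hat\Lambda_T$ be the density of $\hat U$, and let $\mathcal K(\theta,\theta')=\prod_tr_t(\theta,\theta')$. Given the data, $\hat U$ is uniform on $\prod_tI_t(\hat\theta)$. Hence
$$\begin{aligned}E_0(\hat\Lambda_T-\Lambda_T)^2&=E\big[\mathcal K(\hat\theta,\hat\theta')-\mathcal K(\hat\theta,\theta_T)-\mathcal K(\theta_T,\hat\theta')+\mathcal K(\theta_T,\theta_T)\big]\\&\le3E\Big[\prod_t(r_t+r_t^*)-\prod_tr_t\Big].\end{aligned}\tag{8}$$
Expand the product according to the dates at which $r_t^*$ is chosen, and condition backwards. By (5) and (7), the terms with $n$ such dates sum to at most $C(C\sqrt\delta\log T)^n$. The sum over $n\ge1$ tends to zero. Under $H_0$, $\Lambda_T=1$. $\square$

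### Features under the alternative

Generate $Y_t$ from iid uniforms $Z_t'$ through the cells of $P_T$. For each $t>L$, recompute $\xi_t(\cdot)$ from the recursion restarted with zero lags at time $t-L+1$. By coalescence, none of these functions changes, except on an event of probability at most $CT\rho^{L/2}$. This is smaller than every power of $1/T$.

In calculations under $H_{1T}$ we use the restarted versions and keep the notation. Then $\xi_t(\cdot)$ depends only on $(X,Z,Z')$ at dates in $(t-L,t]$. Given $X$, features at least $L$ dates apart are independent. Put $\mu_t=E[\xi_t\mid X]$, and define $\bar\mu$ as in Lemma A. From the conditional density of $U_t$ and (2),
$$|E[\xi_t\mid X,Z_{<t},Z'_{<t}]|\le Caw(X_t),\qquad|\mu_t|\le Caw(X_t),\qquad E[\xi_t^2\mid X]\le1+Ca.\tag{9}$$

**Lemma C.** *Let $a>0$. Suppose that $a\to0$, or that $q=0$ and $\phi$ has no lags. Then $\bar\mu/a\to\langle G,\phi\rangle$. For $T'\le T$ with $T'\sim T$,*
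$$\frac1{a\sqrt T}\sum_{L^2<t\le T'}\mu_t\to_d\langle G,\phi\rangle\,|N(0,1)|/\sigma .$$

**Proof.** We have
$$\mu_t/a=E\Big[\int g_T(\Omega_t,u)\phi(u,U_{t-1},\dots,U_{t-p})\,du\Bigm|X\Big].$$
For $\ell\ge p$, (3) and (4) give $\bar\mu/a=\langle G^\ell,\phi\rangle+O(\rho^\ell)+o(1)$. In the static case (3) alone suffices. This proves the first claim.

Next put $f_t=\mu_t/a-(\bar\mu/a)1\{X_t\in[0,1]\}$. Then $f_t$ is bounded, $\bar f=0$, and $\sum_tE|f_t|=O(\sqrt T)$. Lemma A gives $E[f_t\mid X_{\le s}]=o((t-s)^{-1/2})$ uniformly for $t-s>L^2$. Thus
$$E\Big(\sum_tf_t\Big)^2=O(\sqrt T)\{L^2+o(\sqrt T)\}=o(T).$$
The Darling–Kac theorem finishes the proof, since the omitted $o(T)$ initial and final dates contain $o_p(\sqrt T)$ visits. $\square$

**Proof of Theorem 1 b) and c).** If $\tau=0$, Lemma B gives $E_0(\Lambda_T-1)^2\to0$, which proves b). So let $\lambda>0$ and $\gamma<1$. Fix a feature $\phi$ and put $\beta=ca\langle G,\phi\rangle$. Then
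$$\beta^2\log T\to\lambda_\phi=\lambda\langle G,\phi\rangle^2/\|G\|^2 .$$
Features approximate $G/\|G\|$ in $L^2$, so $\lambda_\phi$ can be taken arbitrarily close to $\lambda$.

Write $\xi_A=\prod_{t\in A}\xi_t$, for sets $A$ whose first element and gaps exceed $L^2$. Under $E_0$ these products are orthonormal. Indeed, if the last dates of two sets differ, the later factor has conditional mean zero. If they agree, its square is independent of the other factors and has mean one, and we continue by induction.

Under $H_{1T}$, for fixed $n$ and uniformly over such $A=\{t_1<\dots<t_n\}$,
$$E\xi_A=E\prod_i\mu_{t_i}=\{\beta^n+o(a^n)\}\,(t_1+m)^{-1/2}\prod_{i=2}^n(t_i-t_{i-1})^{-1/2}.\tag{10}$$
To see this, apply Lemmas A and C to the last factor. The exponential in Lemma A can be replaced by one, by (9), the density bound and $\int w(x)\min(1,x^2/L^2)\,dx\to0$. Then repeat with the preceding factor.

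Fix an integer $n_0$ and a large integer $M$. Put $\gamma_i=\gamma+i(1-\gamma)/M$ and $\mathcal B_i=(T^{\gamma_{i-1}+M^{-2}},T^{\gamma_i}]$. Define
$$Q_i=\sum_{n=1}^{n_0}\beta^n\sum\frac{\xi_{t_1}\cdots\xi_{t_n}}{\sqrt{t_1(t_2-t_1)\cdots(t_n-t_{n-1})}},\qquad Q=\prod_{i=1}^M(1+Q_i),$$
where the inner sum runs over $t_1<\dots<t_n$ in $\mathcal B_i$ with gaps above $L^2$. Under $E_0$ the $Q_i$ are centered and, for large $T$, independent. Harmonic summation gives
$$E_0Q_i^2\to\Big(\frac{1-\gamma}M-\frac1{M^2}\Big)\sum_{n=1}^{n_0}\lambda_\phi^n\gamma_i^{n-1}.$$
As $M\to\infty$, the sum of these limits tends to
$$\tau_*^2=\int_\gamma^1\sum_{n=1}^{n_0}\lambda_\phi^nx^{n-1}dx .$$

Expand $Q$ in the products $\xi_A$. If $t\in\mathcal B_i$, its distance to any earlier block, and to $-m$, is $t(1+o(1))$. So the leading term of (10) is asymptotically the coefficient of $\xi_A$ in $Q$. Since $a^2\log T$ is bounded, summation gives
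$$E_0[\Lambda_TQ]=EQ=E_0Q^2+o(1).$$
Restarting does not affect this, because $|Q|\le T^C$. Consequently
$$E_0(\Lambda_T-Q)^2=E_0\Lambda_T^2-E_0Q^2+o(1).\tag{11}$$

Martingale differences satisfy $\|\sum d_t\|_4^2\le C\sum\|d_t\|_4^2$, by the Burkholder and Minkowski inequalities. Applying this successively to $t_n,\dots,t_1$ gives $\limsup_TE_0Q_i^4\le C(n_0,\phi)/M^2$.

Now let $M\to\infty$ sufficiently slowly with $T$. Lyapunov's theorem gives $\sum_iQ_i\to_dN(0,\tau_*^2)$. The fourth moment bound also gives $\sum_iQ_i^2\to_p\tau_*^2$ and $\max_i|Q_i|\to_p0$. Thus $Q\to_d\exp N(-\tau_*^2/2,\tau_*^2)$ and $E_0Q^2\to e^{\tau_*^2}$. By (11) and Lemma B,
$$\limsup E_0(\Lambda_T-Q)^2\le e^{\tau^2}-e^{\tau_*^2}.$$
Since $\tau_*\to\tau$ as $n_0\to\infty$ and $\lambda_\phi\to\lambda$, part b) follows.

By a), size and power can be computed with $U$ in place of $\hat U$. By b) and Le Cam's third lemma, $\log\Lambda_T\to_dN(\tau^2/2,\tau^2)$ under $H_{1T}$. The Neyman–Pearson lemma gives c). $\square$

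### The chain statistic

Put $w_t^*=\sum_{j=0}^pw(X_{t-j})$.

**Lemma D.** *For $0\le i\le k$, let $\zeta_t^{(i)}$ depend on $(X,Z,Z')$ only at dates in $(t-L,t]$. Suppose that $|\zeta_t^{(i)}|\le C$ and $|E[\zeta_t^{(i)}\mid X,Z_{<t},Z'_{<t}]|\le Cw_t^*$. For a chain $A$ put $\zeta_A=\prod_i\zeta_{t_i}^{(i)}$. Then, for $1\le\Delta\le T$,*
$$\sum_{A\ne A',\ \operatorname{diam}(A\cup A')\le\Delta}c_Ac_{A'}\,|E\zeta_A\zeta_{A'}|\le(\log T)^{Ck}\sqrt{T\Delta}.$$

**Proof.** Group the dates of $A\cup A'$ into clusters by joining dates at distance at most $L$. Gaps within a chain exceed $2L$. So a cluster is a shared date, a single unshared date, or a close pair with one date from each chain.

Let $A''$ consist of the last date of each cluster that is not a shared date. It is nonempty because $A\ne A'$. Given $X$, the clusters are independent, and a cluster ending at $t\in A''$ has mean at most $Cw_t^*$ in absolute value. By the density bound,
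$$|E\zeta_A\zeta_{A'}|\le C^kE\prod_{t\in A''}w_t^*\le C^k(\min A'')^{-1/2}c_{A''},$$
where $c_{A''}$ is the product of the inverse square roots of the gaps of $A''$.

Each cluster meets at least two of the sets $A,A',A''$. For $j\ge2$, let $d_j$ be the distance between clusters $j-1$ and $j$. Each of the three sets that meets cluster $j$ and does not start there contributes a factor at most $d_j^{-1/2}$ to $c_Ac_{A'}c_{A''}$. At least two sets start in the first cluster, so at most one starts later. Every $d_j$ therefore carries a factor at most $d_j^{-1}$, except possibly one, which carries $d_j^{-1/2}$. Also $(\min A'')^{-1/2}\le t^{-1/2}$, where $t=\min(A\cup A')$.

There are at most $2k+2$ clusters, each with at most $2L+3$ possible shapes. For given shapes, summing over $t$ costs $2\sqrt T$. The exceptional distance costs $2\sqrt\Delta$, and each other distance costs at most $2\log T$. The product of these bounds proves the lemma. $\square$

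**Proof of Theorem 2.** Orthonormality gives $E_0S_T(\phi_i,\theta_0)^2\le1$ for $i\le\log T$. Part a) follows from Markov's inequality and Theorem 1 a).

For b), fix $\phi=\phi_i$ with $\lambda\langle G,\phi\rangle^2/\|G\|^2>1$. In the fixed static case choose a Legendre polynomial with $\langle G,\phi\rangle\ne0$. Changing the sign of $\phi$ does not affect $S_T^2$, so assume $\langle G,\phi\rangle>0$. Put $\beta=c\bar\mu$. By Lemma C,
$$\liminf\frac{\beta^2D}{1+Ca}>1,\qquad\liminf a\sqrt{\log T}>0.\tag{12}$$

*Step 1: the signal.* Define $\Psi_0=1$ and
$$\Psi_j(X_s)=\sum_{L^2<n\le N}n^{-1/2}E[\mu_{s+n}\Psi_{j-1}(X_{s+n})\mid X_{\le s}].$$
Let
$$\mathcal E(x)=D^{-1}\sum_{L^2<n\le N}n^{-1}e^{-x^2/(2\sigma^2n)} .$$
Then $0\le\mathcal E\le1$ and $\int w(1-\mathcal E)\to0$. Put $\psi_0=1$ and $\psi_j=cD\,\overline{\mu\Psi_{j-1}}$. Lemma A gives, uniformly in $j$ and $x$,
$$\Psi_j(x)=\psi_j\mathcal E(x)+o(aD)\sup|\Psi_{j-1}|.\tag{13}$$

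Fix a small $\eta>0$. Suppose that $j=1$, or that $\sup|\Psi_{j-1}/\psi_{j-1}-\mathcal E|\le\eta$. By (9) and $\beta\asymp a$,
$$\psi_j=\psi_{j-1}D\beta\{1+O(\eta)+o(1)\}.$$
Then (13) gives $\sup|\Psi_j/\psi_j-\mathcal E|=o(1)$, uniformly in $j$. For large $T$ this is below $\eta$, so the induction continues. Since $\eta$ is arbitrary,
$$\psi_k=\{D\beta(1+o(1))\}^k,\qquad\sup|\Psi_k/\psi_k-\mathcal E|\to0 .$$
Let $m_t=\mu_t\Psi_k(X_t)$ for $L^2<t\le T-kN$. The density bound gives $\sum_tE|m_t-\psi_k\mu_t|=o(a\psi_k\sqrt T)$. By Lemma C,
$$\frac{\sum_tm_t}{a\psi_k\sqrt T}\to_d\langle G,\phi\rangle|N(0,1)|/\sigma,\tag{14}$$
and the limit is positive almost surely.

*Step 2: the fluctuation.* Let $\Xi_t=\sum_{A:\min A=t}c_A\xi_A$. Conditioning first on $X$ shows that $\Xi_t-m_t$ has mean zero given $(X,Z,Z')$ up to time $t-L$. It is determined by these variables up to time $t+kN$.

Divide the range of $t$ into consecutive intervals $\mathcal I$ of length $2kN$, the last possibly shorter. Sums over nonadjacent intervals are uncorrelated, so
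$$E\Big(\sum_t(\Xi_t-m_t)\Big)^2\le6\sum_{\mathcal I}E\Big(\sum_{t\in\mathcal I}\Xi_t\Big)^2+6\sum_{\mathcal I}E\Big(\sum_{t\in\mathcal I}m_t\Big)^2 .$$
Since $|m_t|\le Ca\psi_kw(X_t)$, the density bound shows that the last term is at most $Ca^2\psi_k^2\sqrt{TkN}=o(a^2\psi_k^2T)$.

In the first term, identical chains contribute at most $6TD^k(1+Ca)^{k+1}$, by (9). By Lemma D with $\Delta=3kN$, distinct chains contribute at most
$$(\log T)^{Ck}\sqrt{TkN}\le T\exp\{C(\log\log T)^3-\tfrac12\sqrt{\log T}\}=o(T).$$
It follows that
$$S_T(\phi,\theta_T)=a\{\beta\sqrt D(1+o(1))\}^k\Big\{\frac{\sum_tm_t}{a\psi_k\sqrt T}+o_p(1)\Big\}+O_p\big((1+Ca)^{k/2}\big).$$
By (12), (14) and $k/\log\log T\to\infty$, the first term dominates and tends to infinity in probability.

*Step 3: estimation.* By (2.1), the derivatives of $\xi_t(\theta)$ of orders $1,\dots,d+1$ are bounded by $Cw_t^*$ on $\Theta_0$. So is $\xi_t(\theta)-\xi_t(\theta_T)$. Together with (9), this shows that $\xi_t(\theta)$ and its derivatives satisfy the conditions of Lemma D.

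A derivative of $S_T$ of order at most $d+1$ is a sum of at most $(k+1)^{d+1}$ terms of the form $(TD^k)^{-1/2}\sum_Ac_A\zeta_A$. In the second moment of each term, identical chains contribute at most $C^k$. Lemma D with $\Delta=T$ bounds the rest. Thus all these derivatives have second moments at most $(\log T)^{Ck}=T^{o(1)}$, uniformly on $\Theta_0$.

Sobolev's inequality bounds the supremum of a function on $\Theta_0$ by a constant times the sum of the $L^2(\Theta_0)$ norms of its derivatives of orders $0,\dots,d$. Applied to $\nabla S_T$, it gives
$$S_T(\phi,\hat\theta)-S_T(\phi,\theta_T)=O_p(T^{-\nu+o(1)}).$$
Hence $CH_T\ge2^{-i}S_T(\phi_i,\hat\theta)^2\to_p\infty$. $\square$

### Remaining proofs

**Proof of Proposition 3.** By (2.2) and (2),
$$E\Big[\sup_{\theta\in\Theta_0}(1-|I_t(\theta)|)\Bigm|X\Big]\le(J+1)R(X_t)v(X_t)\le Cw(X_t).\tag{15}$$
Take iid uniforms $U_t^0$ independent of the data. We can realize $\hat U_t$ by keeping $U_t^0$ when it lies in $I_t(\hat\theta)$ and drawing uniformly from $I_t(\hat\theta)$ otherwise. By (15), only $O_p(\sqrt T)$ values are redrawn, and each changes $\hat V_{pT}$ by at most $p/\sqrt T$. The process computed from $U^0$ is uniformly $O_p(1)$, because it splits into $p$ empirical distribution processes of iid vectors. $\square$

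**Proof of Proposition 4.** a) Replacing $\hat\theta$ by $\theta_T$ changes $\sum_t\bar\xi_t$ by at most $C\|\hat\theta-\theta_T\|\sum_tw_t^*=O_p(T^{1/4})$. Discard the first $L^2$ terms and use the restarted versions.

Since $\int\phi\,du_0=0$, we have $|\bar\xi_t|\le C(1-|I_t(\theta_T)|)$. So (15) gives $E[\bar\xi_t^2\mid X]\le Cw(X_t)$. Given $X$, the mean of $\bar\xi_t$ is $\mu_t$. Its covariance with $\bar\xi_s$, $s<t$, is zero if $t-s\ge L$, and at most $Caw(X_t)$ in absolute value otherwise, by (9). Hence
$$\sum_t(\bar\xi_t-\mu_t)=O_p\big(T^{1/4}\sqrt{1+aL}\big).$$
This proves the claim under $H_0$. If $aT^{1/4}\to\infty$, both errors are $o_p(a\sqrt T)$, and Lemma C gives the divergence.

b) The Kullback–Leibler divergence is at most the sum of the expected conditional chi-square divergences. By (2), this is at most $2a^2\sum_tEw(X_t)^2\le Ca^2\sqrt T\to0$. Pinsker's inequality concludes. $\square$

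**Proof of Proposition 5.** Let $\Gamma_T(z)=E\prod_{t\le T}(1+zW_t)$. Since $\sum_nn^{-2h}<\infty$, successive conditioning shows that the coefficient of $z^n$ lies in $[0,C_1^n]$, with $C_1$ independent of $T$.

Given both regressors and the past, $r_t$ has mean at most $1+2a^2W_t$. So if $4C_1a^2\le1$,
$$E_0(\Lambda_T-1)^2\le\Gamma_T(2a^2)-1\le4C_1a^2 .$$
Inequalities (7) and (8) did not use Assumption 1. They give
$$E_0(\hat\Lambda_T-\Lambda_T)^2\le3\{\Gamma_T(2a^2+C\sqrt\delta)-\Gamma_T(2a^2)\}\to0 .$$
The law of $\hat U$ is therefore within $2\sqrt{C_1}\,a+o(1)$ of the iid uniform law in total variation, and within $o(1)$ under $H_0$. If $4C_1a^2>1$, the claim is trivial with $C'=2\sqrt{C_1}$. $\square$

## References

Berger, Q. and H. Lacoin (2018). Pinning on a defect line: characterization of marginal disorder relevance and sharp asymptotics for the critical point shift. *Journal of the Institute of Mathematics of Jussieu* 17. arXiv:1503.07315.

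Caravenna, F., R. Sun and N. Zygouras (2017). Universality in marginally relevant disordered systems. *Annals of Applied Probability* 27, 3050–3112.

Cosco, C. and A. Donadini (2024). On the central limit theorem for the log-partition function of 2D directed polymers. arXiv:2402.14647.

Darling, D. A. and M. Kac (1957). On occupation times for Markoff processes. *Transactions of the American Mathematical Society* 84, 444–458.

Dunn, P. K. and G. K. Smyth (1996). Randomized quantile residuals. *Journal of Computational and Graphical Statistics* 5, 236–244.

Giacomin, G., H. Lacoin and F. L. Toninelli (2011). Disorder relevance at marginality and critical point shift. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 47, 148–175.

Harris, M. and M. Keane (1997). Random coin tossing. *Probability Theory and Related Fields* 109, 27–37.

Hu, L. and P. C. B. Phillips (2004). Dynamics of the federal funds target rate: a nonstationary discrete choice approach. *Journal of Applied Econometrics* 19, 851–867.

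Kheifets, I. and C. Velasco (2012). Model adequacy checks for discrete choice dynamic models. arXiv:1204.1673.

Kheifets, I. and C. Velasco (2017). New goodness-of-fit diagnostics for conditional discrete response models. *Journal of Econometrics* 200. arXiv:1706.00378.

Levin, D. A., R. Pemantle and Y. Peres (2001). A phase transition in random coin tossing. *Annals of Probability* 29, 1637–1669.

Park, J. Y. and P. C. B. Phillips (2000). Nonstationary binary choice. *Econometrica* 68, 1249–1280.

Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.
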